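# A Denjoy–Carleman Dichotomy for Universal Control of Nonlinear Agents with Singular Input Gain Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks when a controller without a model can meet every consensus specification that a robust model-based controller can meet under Denial-of-Service (DoS) attacks. The agents have unknown order, drift, output map and input gain, and the gain may vanish, change sign or lose rank. They are assumed to be detectable in a quantitative sense and, if attacks occur, to have no finite escape under a frozen input. For any quasi-analytic Denjoy–Carleman class with at most iterated-exponential growth, we prove that one output-feedback controller keeps all signals bounded and ultimately meets a prescribed specification, for every such agent for which the specification is robustly feasible with a known model. The class contains all polynomials and all tanh networks, of any size and with any real weights. Sufficiently small disturbances and measurement errors are tolerated. In every class that is not quasi-analytic the statement fails, even with randomization, exact state measurements and no attacks. The tolerated disturbance level must depend on the agent. The controller is an existence construction, and no computational claim is made.

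## 1 INTRODUCTION

LEARNING-BASED control of multi-agent systems (MASs) aims at coordination without accurate models and over unreliable links. Khoshnevisan and Liu [1] seek one design that handles unknown nonlinearities without Lipschitz bounds, singular input gains, and DoS attacks during which the actuator holds its last input. Their analysis uses a known constant input matrix, a known bounded neural basis, and an assumed bound on the residual of a regularized inverse. The question behind their work is more general: if an agent could be controlled under attack with its model known, can it be controlled with its model unknown?

For linear plants without attacks the answer is classical. Universal controllers search through a list of compensators until one works (Mårtensson [3], Fu and Barmish [4], Miller and Davison [5]). A recent theorem treats every compact set of stabilizable discrete-time linear plants [6].

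The nonlinear results known to us need more structure. Switching and supervisory designs start from a prescribed family of candidate controllers with stability estimates [7], [8]. The finite-mistake method of [9] works in discrete time with a known compact parametrization. Funnel control needs a known relative degree and a high-gain property [10]. Dither methods use relative degree one [11] or a driftless structure [12]. Sharp limits of adaptation are known for scalar discrete-time plants with nonzero gain [13], [14].

A plain search does not extend to general nonlinear agents. A failed trial may move the state to a region that requires a different controller, and the search may never catch up. When the gain is singular, a large input need not bring the state back. This paper removes the obstacle by a recovery step whose success is certified from data. The contributions are as follows:

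1) **A universal controller.** Under Assumptions 1–5, and for a quasi-analytic class, one controller meets a given specification for every agent for which it is robustly feasible, provided the perturbations are small enough (Theorem 2). No order, relative degree, control direction, minimum-phase property or network size is required.

2) **A nonlinear counterpart of Mårtensson's theorem.** With state measurements and no attacks, one controller brings every globally asymptotically controllable polynomial or tanh-network control-affine system of given dimensions into a prescribed ball and keeps it there (Corollary 2).

3) **The exact regularity threshold.** Among the Denjoy–Carleman classes considered, Theorem 2 holds for all specifications if and only if the class is quasi-analytic. Its disturbance margin cannot be made uniform over agents (Theorem 3).

The search over a list follows [3]–[5]. The probing signal adapts the universal inputs of Sussmann [15] and Sontag and Wang [16]. Reasoning from consistency with data is familiar from unfalsified and set-membership control [17], [9]. The new step is Theorem 1: a short probe of finite accuracy certifies a global recovery manoeuvre, even if the agent is neither accessible nor identifiable.

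Section 2 formulates the problem. Section 3 gives the controller and its analysis, and Section 4 proves sharpness. Sections 5 and 6 contain the discussion and conclusion.

## 2 PROBLEM FORMULATION: UNKNOWN MAS UNDER DOS ATTACKS

### 2.1 Network communication topology

There are $N$ followers and a leader, indexed by $0$. The directed graph contains a spanning tree rooted at the leader. By summing relative outputs along the tree, controller $i$ obtains the consensus error $E_i=Y_i-Y_0-D_i$, where $D_i$ is a desired offset. As in [1], attacks affect the links from controllers to actuators. Different followers may be attacked at different times.

### 2.2 Heterogeneous MAS modeling

The leader obeys $\dot X_0=f_0(X_0)$, follower $i$ obeys $\dot X_i=f_i(X_i)+G_i(X_i)u_i$, and $Y_i=H_i(X_i)$. Fix a follower and put $x=(X_i,X_0)$. Let $y$ consist of $E_i$ and any other measured quantities. With perturbations included, we obtain a *plant* $P=(f,G,H)$:

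$$\dot x=f(x)+G(x)u+w,\qquad y=H(x)+\nu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p. \tag{1}$$

All results are proved for general plants (1). Only $m$ and $p$ are known. The signal $w$ is measurable and $\nu$ is continuous. The *perturbation is at most* $\omega$ if $|w|,|\nu|\le\omega$ at all times.

The specification consists of a nonempty bounded open set $\mathcal S\subset\mathbb R^p$ and a number $b\in(0,\infty]$. The plant is *on target* at time $t$ if $y(t)\in\mathcal S$ and $|u(t)|<b$.

Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence, so that $M_kM_l\le M_{k+l}$. Let $\Gamma_j$ be the $j$-fold iterate of the exponential function, and note that $\Gamma_j(r)\ge r+j$. Define $\mathcal T_j$ as the set of smooth plants with $n\le j$ such that every entry $\varphi$ of $f,G,H$ satisfies

$$|\partial^\alpha\varphi(x)|\le\Gamma_j(|x|)^{1+|\alpha|}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }x,\alpha. \tag{2}$$

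By the Arzelà–Ascoli theorem, every sequence in $\mathcal T_j$ has a subsequence of constant order that converges locally uniformly to a member of $\mathcal T_j$.

**Assumption 1:** (Regularity) $P\in\mathcal T_j$ for some unknown $j$.

The class is *quasi-analytic* if

$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty. \tag{3}$$

We use the Denjoy–Carleman theorem [18, Theorems 1.3.5 and 1.3.8]. It concerns smooth functions $g$ on an interval that satisfy $|g^{(l)}|\le A^{l+1}l!M_l$ on each compact subinterval, with $A$ depending on the subinterval.

- If (3) holds and all derivatives of $g$, including $g$ itself, vanish at one point, then $g\equiv0$.
- If (3) fails, there is such a $g\ge0$ on $\mathbb R$ with integral one and support in $[-1,0]$.

**Remark 1:** The choice $M_k\equiv1$ satisfies (3). By Cauchy's estimates, (2) then holds if, around each real $x$, the function $\varphi$ extends holomorphically to the polydisc of radius $1/\Gamma_j(|x|)$ with bound $\Gamma_j(|x|)$. Sums, products and compositions preserve this property, with a larger $j$. Hence the class contains every finite expression in polynomials, $\exp$, $\sin$ and $\tanh$, including sigmoid and Gaussian networks of any width and depth. No rank or sign condition is placed on $G$.

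**Assumption 2:** (Detectability) There is an unknown integer $j_0\ge1$ such that every solution on $[s,t]$, with bounded input and perturbation at most $1/j_0$, satisfies:

(a) $|x(t)|\le\Gamma_{j_0}(|x(s)|+a)$ if $|u|,|y|\le a$ almost everywhere on $[s,t]$;

(b) $|x(t)|\le j_0$ if the plant is on target throughout $[s,t)$ and $t-s\ge\Gamma_{j_0}(|x(s)|)$.

**Remark 2:** Assumption 2 is automatic when $H(x)=x$, even for $b=\infty$. For finite $b$ it follows from an input-output-to-state estimate [19]
$$|x(t)|\le\gamma(|x(s)|)e^{-\lambda(t-s)}+\gamma(a),$$
with $\lambda>0$ and $\gamma$ bounded by some $\Gamma_j$. In particular, it holds for all detectable linear plants. The hidden state may include unmodeled dynamics and disturbance generators.

### 2.3 Denial of Service Modelling

An attack pattern $\Xi$ is a union of disjoint open intervals $(t_k,t_k^r)$ with $t_k\ge0$. Instants outside $\Xi$ are called *free*. If $c$ is the transmitted command, the applied input is

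$$u(t)=\begin{cases}c(t),&t\notin\Xi,\\ c(t_k),&t\in(t_k,t_k^r).\end{cases} \tag{4}$$

The controller observes the link status, so it knows $u$. We use the constraints of De Persis and Tesi [2], with known constants $n_0,\kappa\ge0$, $\tau_D>0$ and $T>1$.

**Assumption 3:** (DoS frequency) At most $n_0+(t-\tau)/\tau_D$ attacks begin in any interval $[\tau,t)$.

**Assumption 4:** (DoS duration) $|\Xi\cap[\tau,t)|\le\kappa+(t-\tau)/T$ for all $\tau\le t$.

Let $\mathcal D$ be the set of these patterns. Restarting the clock at a free instant gives another pattern in $\mathcal D$. Each attack lasts at most $\Delta=\kappa T/(T-1)$, so $\kappa=0$ is the attack-free case.

**Assumption 5:** (No escape under a frozen input) For every initial state and every constant input, the unperturbed solution exists on $[0,\Delta]$.

**Remark 3:** Assumption 5 is vacuous without attacks. With attacks, some such condition is needed because the first command is sent before anything has been learned. For $\dot x=x^3+\theta+u$, freezing that command causes finite escape when $|\theta|$ is large.

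## 3 UNIVERSAL LEARNING-BASED CONSENSUS CONTROL

The *record* at time $t$ is the history of $y$ and of the link status on $[0,t]$. A *controller* selects, at time $0$ and at causally determined later decision times, a polynomial in $t$ as its command until the next decision. A run ends if the state escapes or the decision times accumulate.

A controller is *regular* if its commands are uniformly bounded and its decision times accumulate on no record. Bounded sampled-data controllers with arbitrary memory are regular.

A *pair* $(C,R)$ consists of a positive integer $R$ and a regular controller $C$ whose commands are bounded by $R$. Measure time from the start of $C$, and let $u$ be the input it generates through (4). A *violation* occurs at time $t$ if

$$|y(t)|\ge R,\qquad\text{or}\qquad t\ge R\ \text{ and the plant is not on target}. \tag{5}$$

Since $y$ is continuous and $u$ is right-continuous, there is a first violation whenever there is one.

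**Definition 1:** A pair $(C,R)$ *solves $P$ on radius $\rho$ with margin $\omega>0$* if every run with $|x(0)|\le\rho$, perturbation at most $\omega$ and $\Xi\in\mathcal D$ satisfies $|x|<R$ and has no violation. The plant is *feasible* if, for every $\rho$, some pair solves it with some positive margin.

Feasibility is thus semiglobal robust solvability by a designer who knows $P$. It requires the leader, too, to remain bounded under small perturbations. The objectives are:

1) to use the same controller for all feasible plants and all initial states;
2) to keep the state and input bounded under every attack in $\mathcal D$;
3) to be on target at all sufficiently large times, despite small perturbations.

### 3.1 Controller library and probing signal

**Lemma 1:** There is a sequence of pairs $(C_j,R_j)$ such that, for every feasible plant and every $\rho$, infinitely many of its terms solve the plant on radius $\rho$.

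**Proof:** Suppose two plants of the same order satisfy

$$|f-\hat f|+R\|G-\hat G\|\le\eta,\qquad |H-\hat H|\le\eta\qquad\text{on }|x|\le R. \tag{6}$$

While $|x|,|u|\le R$, a run of one is a run of the other with the perturbation increased by at most $\eta$. Consider the first time at which $|x|=R$. It follows that a pair $(C,R)$ solving one plant with margin $\omega>\eta$ solves the other with margin $\omega-\eta$.

For each polynomial plant $\hat P$ with rational coefficients and all positive integers $\rho,R,l$, choose a pair $(C,R)$ solving $\hat P$ on radius $\rho$ with margin $2/l$, if one exists. List these countably many pairs, repeating each infinitely often.

Let $P$ be feasible and $\rho$ an integer. Some $(C,R)$ solves $P$ on radius $\rho$ with a margin $3/l$. Choose $\hat P$ satisfying (6) with $\eta=1/l$. Then $(C,R)$ solves $\hat P$ with margin $2/l$, so a pair was listed for $(\hat P,\rho,R,l)$. That pair solves $P$ with margin $1/l$. ∎

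Next, enumerate the $\mathbb R^m$-valued polynomials $\pi$ with rational coefficients and $|\pi(0)|<1$ as $\pi_1,\pi_2,\dots$, repeating each infinitely often. Choose $\sigma_1<\sigma_2<\cdots\to0$ with gaps so small that

$$u^*(t)=\pi_k(t-\sigma_k),\qquad \sigma_k\le t<\sigma_{k+1}, \tag{7}$$

satisfies $|u^*|\le1$.

**Lemma 2:** Assume (3). Let two unperturbed plants satisfying Assumption 1, possibly of different orders, have solutions on $[\sigma_{k_0},0]$ with input $u^*$ and identical outputs. Then, from their states at time $0$, they have identical outputs for every bounded measurable input, as long as both solutions exist.

**Proof:** Let $Z$ be the joint state, and let $\varphi(Z)$ be a component of the difference of the outputs. Wherever the input is smooth,

$$\frac{d^l}{dt^l}\varphi(Z(t))=\Phi_l\big(Z(t),u(t),\dots,u^{(l-1)}(t)\big),$$

where $\Phi_l$ is a polynomial in the input derivatives with coefficients continuous in $Z$. Taking right derivatives at $\sigma_k$ gives
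$$\Phi_l\big(Z(\sigma_k),\pi_k(0),\dots,\pi_k^{(l-1)}(0)\big)=0.$$
Let $k\to\infty$ through the repetitions of a fixed polynomial. The same identity follows with $Z(0)$ in place of $Z(\sigma_k)$. The jets obtained are dense in an open set, so $\Phi_l(Z(0),\cdot)\equiv0$ for every $l$.

Now apply any polynomial input from $Z(0)$. All derivatives of $g(t)=\varphi(Z(t))$ vanish at $0$. Adding time as a state gives an autonomous vector field $V$ in some dimension $d$. On a compact piece of the trajectory, the derivatives of order $k$ of $\varphi$ and of the components of $V$ are bounded by $A^{k+1}k!M_k$.

The expression $(V\cdot\nabla)^l\varphi$ is a sum of products of $l+1$ derivatives, whose orders $k_0',\dots,k_l'$ add up to $l$. Give such a product the weight $\prod_i k_i'!$. One more application of $V\cdot\nabla$ multiplies the total weight by $d\sum_i(k_i'+1)=d(2l+1)$. The total weight is therefore at most $(2d)^ll!$. Since $\prod_iM_{k_i'}\le M_l$,

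$$|g^{(l)}|\le A^{2l+1}(2d)^l\,l!\,M_l .$$

The Denjoy–Carleman theorem gives $g\equiv0$.

Finally, let a bounded measurable input produce a joint solution on $[0,\theta]$. Approximate this input in $L^1$ by polynomials. The system is affine in the input, so Gronwall's inequality shows that the approximating solutions eventually exist on $[0,\theta]$ and converge uniformly. Hence $\varphi(Z)\equiv0$ for this input too. ∎

### 3.2 Reliability analysis in the presence of DoS attacks

#### 3.2.1 DoS specifications

Put $\delta=\frac12(1-1/T)\tau_D$ and $\bar n=2(n_0+\Delta/\tau_D)$.

**Lemma 3:**

(a) Suppose an experiment of duration at most $\delta$ begins at a free instant and is restarted at the end of each attack that interrupts it. Then it is interrupted at most $\bar n$ times.

(b) Under Assumptions 1 and 5, for every $A$ there are $A'$ and $\omega>0$ with the following property. If $|x(0)|\le A$, the input is a constant of norm at most $A$, and the perturbation is at most $\omega$, then $|x|,|y|\le A'$ on $[0,\Delta]$.

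**Proof:** (a) Let $L$ be the time elapsed at the end of the $q$-th interruption. Assumption 4 gives $L\le q\delta+\kappa+L/T$, that is, $L\le q\tau_D/2+\Delta$. Assumption 3 then gives $q\le n_0+q/2+\Delta/\tau_D$.

(b) By continuous dependence on the initial state and the constant input, the unperturbed solutions fill a compact set. Apply Gronwall's inequality on its closed unit neighborhood. ∎

#### 3.2.2 Certification analysis

Let $a(t)$ be the larger of $\operatorname{ess\,sup}_{[0,t]}|u|$ and $\max_{[0,t]}|y|$. The controller knows this number.

A *probe of index $j$* begins at a free instant $t_0$. Set $\rho=\lceil a(t_0)\rceil+1$. Let $\Lambda$ be the supremum of $\|DH'(z)\|\,(|f'(z)|+\|G'(z)\|+1)$ over $(f',G',H')\in\mathcal T_j$ and $|z|\le\Gamma_j(\rho)$. Let $k_0=k_0(j,\rho)$ be the least index with

$$|\sigma_{k_0}|\le\delta,\qquad \Lambda|\sigma_{k_0}|\le\tfrac14. \tag{8}$$

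The probe transmits (7), starting from $\sigma_{k_0}$. For each $k>k_0$, *test $k$* takes place when the probe reaches $\sigma_k$.

**Definition 2:** A *$(j,k)$-explanation* of the record on $[t_0,t]$ consists of a plant $(f',G',H')\in\mathcal T_j$ and an absolutely continuous path $z$ such that, on this interval,

$$|\dot z-f'(z)-G'(z)u|\le\tfrac1k\ \text{ a.e.},\qquad |H'(z)-y|\le\tfrac1k,\qquad |z(s)|\le\Gamma_j(a(s)). \tag{9}$$

Define the recovery horizon

$$h(R)=R+\Gamma_{2j}(\rho+R). \tag{10}$$

**Definition 3:** Suppose test $k$ takes place at time $t_1$. A pair $(C,R)$ with $R\le k$ is a *certificate* if there is no continuous continuation of $y$, with a future attack pattern in $\mathcal D$, for which both of the following hold:

- $C$, started at $t_1$, has its first violation at a time $t_1+\theta$ with $\theta\le h(R)+\Delta$;
- the resulting record on $[t_0,t_1+\theta]$ has a $(j,k)$-explanation.

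This condition depends only on the observed record and the design data. The probe stops when an attack begins, when $|y|$ reaches $\rho$ (an *alarm*), or when a test finds a certificate.

**Theorem 1:** Assume (3), and let $P$ be feasible and satisfy Assumption 1. For all $j,\rho,\rho_1$ there is $\bar k>k_0(j,\rho)$ with the following property. If a probe of $P$ with parameters $(j,\rho)$ reaches test $\bar k$, with $|x|\le\rho_1$ and perturbation at most $1/\bar k$, then a certificate exists at that test. It is not assumed that $P\in\mathcal T_j$.

**Proof:** Choose $(C,R)$ solving $P$ on radius $\rho_1$ with a margin $\omega_1$, and put $\Theta=h(R)+\Delta$.

Suppose the assertion is false. Then for every large $k$ there is a probe with state $x_k$, satisfying $|x_k|\le\rho_1$ and with perturbation at most $1/k$, at whose test $k$ the pair $(C,R)$ is not a certificate. Hence there is a continuation $(u_k,y_k)$ under $C$ whose first violation comes after a time $\theta_k\le\Theta$. The probe and this continuation together have a $(j,k)$-explanation $(P_k,z_k)$.

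Up to that violation, $a\le\max(\rho,R)$. By (9), the paths $z_k$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which $P_k\to P'\in\mathcal T_j$, and write $H_k$ for the output map of $P_k$.

*The probe.* Parametrize it by $[\sigma_{k_0},\sigma_k]$, and extend its two paths $x_k,z_k$ as constants up to time $0$. Along a further subsequence they converge uniformly to unperturbed solutions of $P$ and $P'$ with input $u^*$. These solutions have the same output, because $|H(x_k)-H_k(z_k)|\le2/k$. Let $\xi$ and $\xi'$ be their endpoints, so $|\xi|\le\rho_1$. By Lemma 2, $P$ started at $\xi$ and $P'$ started at $\xi'$ have the same output for every bounded input, while both solutions exist.

*The continuation.* Now measure time from the start of $C$, so that $z_k(0)\to\xi'$. Let $\xi_k$ be the unperturbed solution of $P$ from $\xi$ with input $u_k$. Let $\theta_k'$ be the smaller of $\theta_k$ and the first time at which $|\xi_k|=R$. After $\theta_k'$, keep $\xi_k$ and $z_k$ constant and set $u_k=0$.

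Along a subsequence, $\theta_k'\to\theta$, the inputs converge weak-$*$ in $L^\infty(0,\Theta)$, and both paths converge uniformly. The equations are affine in the input. Therefore the limits solve $P$ and $P'$ on $[0,\theta]$, from $\xi$ and $\xi'$, with one common input. Their outputs coincide, and (9) yields

$$\max_{[0,\theta_k']}|y_k-H(\xi_k)|\longrightarrow0. \tag{11}$$

Thus, for large $k$ in the subsequence, $(\xi_k,u_k,y_k)$ on $[0,\theta_k']$ is the beginning of a run of the true plant under $C$. In this run $w=0$, and the measurement error $y_k-H(\xi_k)$ is continuous and at most $\omega_1$. By the choice of $(C,R)$ we have $|\xi_k|<R$, so $\theta_k'=\theta_k$, and there is no violation at $\theta_k$. This is a contradiction. ∎

### 3.3 Reliability analysis of the closed loop system under DoS attack

Each step below begins at a free instant. If a step is stopped during an attack, the controller waits until that attack ends. This wait is counted as part of the step.

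---

**Algorithm 1:** Universal resilient control at one follower

**for** $j=1,2,\dots$ **do**

1. **Probe.** Perform a probe of index $j$. If an attack interrupts it, begin a new probe of index $j$ when the attack ends. If an alarm stops it, go to step 3.
2. **Recovery.** Select a certificate $(C,R)$. Run $C$ until its first violation or the first free instant at least $h(R)$ after its start, whichever comes first.
3. **Trial.** Run the library pair $(C_j,R_j)$ until its first violation, or forever if there is none.

**end**

---

The algorithm depends only on $m$, $p$, $(M_k)$, the specification and the DoS constants.

**Theorem 2:** Assume (3). Let $P$ be feasible and satisfy Assumptions 1, 2 and 5. For every $\rho_0$ there are $\omega>0$ and $B<\infty$ such that every run of Algorithm 1 with $|x(0)|\le\rho_0$, perturbation at most $\omega$ and $\Xi\in\mathcal D$ has the following properties:

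(i) it exists on $[0,\infty)$, and its decision times do not accumulate;

(ii) $|x(t)|\le B$ and $|u(t)|\le B$ for all $t$;

(iii) the plant is on target at all sufficiently large times, and the total time off target is at most $B$.

**Proof:** Choose $j^*\ge j_0+\rho_0$ with $P\in\mathcal T_{j^*}$. For perturbations at most $1/j_0$, Assumption 2(a) gives

$$|x(t)|\le\Gamma_{j_0}(\rho_0+a(t))\le\Gamma_j(a(t)),\qquad j\ge j^*. \tag{12}$$

By Lemma 1, choose $J\ge j^*$ such that $(C_J,R_J)$ solves $P$ on radius $j_0$. Take $\omega$ no larger than $1/4$, $1/j_0$ and the margin of this pair. We will reduce $\omega$ finitely many times.

*Bounds for the first $J$ rounds.* By Lemma 3(a), these rounds contain at most $J(\bar n+3)$ steps, each restarted probe being counted separately. We show by induction on the number of steps that $a$ is bounded uniformly over all runs, once $\omega$ is small enough. This holds at time $0$. Suppose it holds at the beginning of a step.

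- For a probe, only finitely many parameters $(j,\rho)$ can occur. Until it stops, $a\le\rho$, so $|x|\le\Gamma_{j^*}(\rho)$ by (12). Apply Theorem 1 with $\rho_1=\Gamma_{j^*}(\rho)$ to each possible $(j,\rho)$, and reduce $\omega$ below each resulting $1/\bar k$. The probe then stops no later than test $\bar k$, and any certificate it finds has $R\le\bar k$.
- For a recovery or a trial, $R$ is therefore uniformly bounded. Until the step is stopped, $a$ is at most the larger of $R$ and its previous bound. By (12), the state is bounded too.
- In either case, Lemma 3(b) bounds a subsequent wait, after a further reduction of $\omega$.

This completes the induction. Probes use finitely many pieces, and recoveries and trials use regular controllers. Hence neither escape nor accumulation of decisions occurs in these rounds.

*There is no round $J+1$.* Suppose round $J$ is reached, and consider its uninterrupted probe. Since $P\in\mathcal T_J$, (8) and (12) give
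$$|y(t)-y(t_0)|\le\tfrac14+2\omega<1.$$
No alarm occurs, so a certificate $(C,R)$ is found at some test $k\le\bar k$.

Because $\omega\le1/k$ and (12) holds, the true plant and its state form a $(J,k)$-explanation of the actual record. By Definition 3, the recovery has no violation. At time $R$ after its start, $|x|\le\Gamma_J(\rho+R)$. From then on, the plant is on target for a time of at least

$$\Gamma_{2J}(\rho+R)\ge\Gamma_{j_0}\big(\Gamma_J(\rho+R)\big).$$

By Assumption 2(b), the recovery ends with $|x|\le j_0$. It ends at a free instant, so the remaining attack pattern belongs to $\mathcal D$. By the choice of $J$, the following trial never has a violation.

Thus some trial of index at most $J$ lasts forever, which proves (i) and (ii). The plant can be off target only during probes, recoveries, waits, and the first $R_j$ time units of trial $j$. The number and lengths of these intervals are uniformly bounded, which proves (iii). ∎

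**Corollary 1:** (Consensus) Assume (3) and Assumptions 3–4. Suppose every follower–leader plant satisfies Assumptions 1, 2 and 5 and is feasible for a specification that implies $|E_i|<\varepsilon$. Let every follower run Algorithm 1. Then, for each bounded set of initial states and all sufficiently small perturbations, all states and inputs are bounded and $\max_i|E_i(t)|<\varepsilon$ for all large $t$.

**Proof:** Apply Theorem 2 to each follower and take the smallest margin. ∎

A plant is *globally asymptotically controllable* if every state can be steered asymptotically to $0$ by a locally bounded input, and small states can be so steered with arbitrarily small excursions (cf. [20]).

**Corollary 2:** Assume (3). Let $H(x)=x$ and $\kappa=0$, and fix $n,m$ and $\varepsilon>0$. One controller has properties (i)–(iii), with target $|y|<\varepsilon$, for every globally asymptotically controllable plant satisfying Assumption 1. As in Theorem 2, the margin and the bound depend on the plant and the initial radius.

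**Proof:** Take $b=\infty$. Assumptions 2 and 5 hold automatically, so only feasibility needs proof.

Choose $r>0$ such that states with $|x|\le r$ can be steered to $0$ within $|x|<\varepsilon/2$. For each such state, $L^1$ approximation gives a piecewise constant input, of finite duration at least one, that ends in $|x|<r$ and keeps $|x|<\varepsilon/2$. Both properties persist for nearby states and small disturbances.

Finitely many of these neighborhoods cover $|x|\le r$. By the Lebesgue number lemma, a sufficiently accurate measurement selects a valid input. A second finite cover brings any given ball of initial states into $|x|<r$. Using the second cover once and the first one repeatedly defines a regular controller that solves the plant on that ball. ∎

## 4 SHARPNESS RESULTS AND ANALYSIS

The counterexamples have a known constant input matrix of rank one, as in [1]. Take $m=1$, $p=3$, $H(x)=x$ and $\mathcal S=\{|y|<5\}$, with any $b$ and any DoS constants. Controllers may now be randomized, with runs depending measurably on a random seed.

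**Theorem 3:** Fix any causal controller and any $\varepsilon>0$.

(a) If (3) fails, there is a feasible plant satisfying Assumptions 1, 2 and 5 on which the run from $(0,-1,0)$, without attacks or perturbations, is unbounded or ends in finite time with probability at least $1-\varepsilon$.

(b) For $M_k\equiv1$ and any $\omega>0$, the same conclusion holds with a state-dependent disturbance of size at most $\omega$.

In both cases the plant is feasible with margin $1/10$ on every radius, and it lies in a class $\mathcal T_j$ that does not depend on the controller, $\varepsilon$ or $\omega$.

**Proof:** *Construction.* In case (a), let $\chi$ be the primitive of the Denjoy–Carleman bump, so that $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$, and put $\omega=0$. In case (b), let $\chi(s)=1/(1+e^{-2s})$. Given real sequences $(\alpha_l)$ and $(\beta_l)$ with $\alpha_{l+1}\ge\alpha_l+5$, set

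$$\Psi(x_1,x_3)=24\sum_{l\ge1}\chi(x_1-\alpha_l)\,\chi(\alpha_l+3-x_1)\,\chi(x_3-\beta_l)$$

and consider

$$\begin{aligned}\dot x_1&=1-\big(1+\tanh(x_2-\tfrac12)\big)\tanh x_1,\\ \dot x_2&=x_2-x_2^3+\Psi(x_1,x_3),\\ \dot x_3&=-x_3+u.\end{aligned} \tag{13}$$

The state $x_2$ is a latch. Until $\Psi$ flips it, $x_1$ drifts to infinity.

In case (a), the supports of the summands have disjoint interiors, and Leibniz's rule gives (2). In case (b), $|\chi(s)|\le\min(1,e^{2\operatorname{Re}s})$ for $|\operatorname{Im}s|\le\pi/4$. So $\Psi$ is holomorphic and bounded by $48$ on a product of strips, and Cauchy's estimates give (2). These bounds do not depend on the two sequences. In both cases,

$$0\le\Psi\le48,\qquad \Psi\ge3\ \text{ on }[\alpha_l,\alpha_l+3]\times[\beta_l,\infty).$$

Assumption 2 holds because $H(x)=x$. Assumption 5 holds because $\dot x_1$ is bounded and the other two equations are dissipative.

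*Feasibility.* Let $|x(0)|\le\rho$ with $\rho\ge1$, and let the perturbation be at most $0.1$. Equation (13) gives four facts.

1. We have $-2\le x_2\le4$ for $t\ge\rho$.
2. We have $\dot x_2>0.13$ when $\frac14\le x_2\le\frac34$. So once $x_2\ge\frac14$, it satisfies $x_2\ge\frac34$ from four time units later onward.
3. We have $0.1\le\dot x_1\le2$ while $x_2\le\frac14$.
4. While $x_2\ge\frac34$, we have $\dot x_1<-0.09$ for $x_1\ge2$ and $\dot x_1\ge0.9$ for $x_1\le0$.

Choose $l$ with $\alpha_l\ge3\rho$ and put $T_1=10(\alpha_l+3+\rho)$. Transmit a constant $U$ on $[0,T_1)$ and zero afterwards. By (4), under every attack pattern $u=U$ on $[0,T_1)$ and $u=0$ after $T_1+\Delta$. Take $U$ so large that $x_3\ge\beta_l$ on $[1,T_1]$.

Suppose $x_2<\frac14$ throughout $[0,T_1]$. By fact 3, $x_1$ crosses $[\alpha_l,\alpha_l+3]$ between times $\rho$ and $T_1$, and the crossing takes at least $3/2$ time units. During it, $\dot x_2\ge3-0.39-0.1>2.5$. Hence $x_2$ rises from at least $-2$ to above $\frac14$, a contradiction.

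Facts 1, 2 and 4 now show that, after a uniformly bounded time, $x_1\in[0,2]$, $x_2\in[\frac34,4]$ and $|x_3|\le1$. Then $|y|<5$ and $u=0$. The state is uniformly bounded before that time, so the plant is feasible with margin $1/10$.

*Choice of the sequences.* Run the given controller on (13) with $\Psi$ replaced by $0$, from $(0,-1,0)$, without attacks or perturbations. Let $t^*\le\infty$ be the time at which this run ends. We have $x_2\equiv-1$ and $x_1=\zeta(t)$, where $\zeta$ is a deterministic function increasing to infinity.

Choose $L_l$ with $24\chi(-L_l)\le2^{-l}\omega$; in case (a), take $L_l=1$. Define the compact time interval

$$I_l=\{t\ge0:\ \alpha_l-L_l\le\zeta(t)\le\alpha_l+3+L_l\}.$$

As $\alpha_l\to\infty$, this interval moves to infinity, so $\Pr(t^*\in I_l)\to0$. Choose the $\alpha_l$ successively, spaced by at least $5$, so that this probability is at most $2^{-l-1}\varepsilon$. On the event $t^*>\max I_l$, the maximum of $x_3$ over $I_l$ is finite. Choose $\beta_l$ so that

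$$\Pr\Big(t^*>\max I_l,\ \ \max_{I_l}x_3\ge\beta_l-L_l\Big)\le2^{-l-1}\varepsilon .$$

With probability at least $1-\varepsilon$, none of these events occurs. Then, at every time of the run, some factor of the $l$-th summand is at most $\chi(-L_l)$. Hence $0\le\Psi\le\omega$ along the whole run.

This run is therefore also the run of (13) under the disturbance $w=(0,-\min(\Psi,\omega),0)$, which is zero in case (a). The controller sees the same record and takes the same decisions. Either $t^*<\infty$ or $x_1\to\infty$. ∎

## 5 DISCUSSION

Theorems 2 and 3 show what a smooth neural model contributes when the gain is singular. Approximation on compact sets produces the library of Lemma 1, but Theorem 3(a) shows that this is not enough. The additional property is unique continuation: local responses determine how the agent can be brought back from far away. A finite tanh network has this property. A function that is only approximable by such networks need not have it, and ReLU networks are not covered.

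The attack model enters the positive proof only through restarting at free instants and through Lemma 3. Consequently, for agents satisfying the assumptions, ignorance of the model does not reduce the tolerable attack frequency or duration.

The result has several limits.

- Its disturbance margin can be far smaller than the model-based margin. Theorem 3(b) shows that this loss is unavoidable.
- The transient bound is not explicit. Also, an unsuitable library controller may be exposed by a very late attack, so Theorem 2 bounds the total time off target, not the time of the last excursion.
- The specification must be given in advance, and attacks on measurement links are not treated.
- The library and the certificates are selected non-effectively. Algorithm 1 is not proposed as a numerical method, and no simulations are reported.

## 6 CONCLUSION

This paper considered detectable nonlinear agents with arbitrary input-gain singularities, at most iterated-exponential growth, and no escape under a frozen input. In a quasi-analytic class, one output-feedback controller meets any given specification for all agents for which it is robustly feasible with a known model, under the same DoS attacks and sufficiently small perturbations. In every Denjoy–Carleman class considered that is not quasi-analytic, this fails already for three states and one input. Effective certificates for structured agent families, and attacks on the measurement links, are left for future work.
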